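\documentclass{amsart}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\numberwithin{equation}{section}

\begin{document}

\title[Exact and random blow-up in the Hamilton--Jacobi equation]
{Blow-Up in the Hamilton--Jacobi Equation:\\ the Exact Rate and a Random Example}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how fast the terminal velocity of a Lagrangian minimizer can grow for the equation $\partial S/\partial t+|\nabla S|^\alpha/\alpha+U(x,t)=0$ in $\R^d$ when $0\le U\le C$ and $|\nabla U|\le C$. On a time interval of length~$T$ the largest velocity is asymptotic to $(\alpha\beta C/2)^{1/\beta}(\log T)^{2/\beta}$, where $1/\alpha+1/\beta=1$. A single smooth potential with all derivatives bounded attains this rate at every terminal point, as a full limit in~$T$. For $d\ge2$ we also construct a stationary, exponentially mixing random forcing under which the terminal velocities are almost surely unbounded. These results answer two questions of Khanin, Khmelev and Sobolevski{\u\i} and disprove their conjecture on random potentials.
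\end{abstract}

\maketitle

\section{Introduction}

A bounded time-dependent potential in $\R^d$ can drive action minimizers to arbitrarily high velocities. We find the exact rate of this blow-up, and show that blow-up is prevented neither by smoothness in time nor by random forcing with short memory.

\subsection{}
Let $\alpha,\beta>1$ be conjugate exponents, $H(p)=|p|^\alpha/\alpha$ and $\ell(v)=|v|^\beta/\beta$. We study the equation
\begin{equation}\label{HJ}
\frac{\partial S}{\partial t}+H(\nabla S)+U(x,t)=0,\qquad x\in\R^d,
\end{equation}
where $U$ is measurable in $t$, of class $C^1$ in $x$, and
\begin{equation}\label{bound}
0\le U\le C,\qquad|\nabla U|\le C.
\end{equation}
For $\alpha=2$ the field $\nabla S$ solves the forced inviscid Burgers equation. By the Lax--Ole{\u\i}nik formula, the solution that vanishes at time $t_1$ is
\[
S(x,t_2)=\min_{\gamma(t_2)=x}\int_{t_1}^{t_2}\bigl(\ell(\dot\gamma)-U(\gamma,t)\bigr)\,dt .
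\]
A curve $\gamma^x_{t_1,t_2}$ that attains the minimum is called a minimizer. Minimizers need not be unique, and our statements hold for every choice of them. By the Euler--Lagrange equation, the momentum $\nabla\ell(\dot\gamma)$ of a minimizer is $C$-Lipschitz in time and vanishes at the free end~$t_1$.

\subsection{}
A bound on $\dot\gamma^x_{t_1,t_2}(t_2)$, uniform as $t_1\to-\infty$, is the first step in constructing global solutions of randomly forced equations. On compact manifolds this bound is elementary, and the theory was built in \cite{EKMS,IK}. On the line, global solutions are known for certain forcings that are homogeneous in space as well as in time \cite{BCK,B}.

Khanin, Khmelev and Sobolevski{\u\i} \cite{KKS,KKS2} discovered that \eqref{bound} alone gives no such bound. They proved that the largest terminal velocity on an interval of length $T$ lies between two different multiples of $(\log T)^{2/\beta}$. The lower constant in \cite{KKS} is $2^{-\alpha}(\beta C/5)^{1/\beta}$, and the potential that gives it depends on~$T$. By concatenating such potentials they obtained one for which the velocity diverges along a sparse sequence of values of~$T$. As far as we know, these results have not been improved. Related H\"older estimates, and examples without uniform Lipschitz bounds, are given in~\cite{CC}.

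Three problems are posed in \cite[Section~4]{KKS}. The first is whether the velocity can diverge as a full limit. The second is whether it can grow when $\partial U/\partial t$ is bounded. The third is Conjecture~1 of that paper, which concerns potentials
\begin{equation}\label{random}
U(x,t)=\sum_{j=1}^NU_j(x)a_j(t).
\end{equation}
Here the $U_j$ are non-random $C^1$ functions satisfying \eqref{bound}, and $(a_j)$ is a stationary process with $|a_j|\le1$ and exponentially decaying correlations. The conjecture asserts that $\sup_{T\ge1}|\dot\gamma^x_{-T,0}(0)|$ is almost surely finite.

\subsection{}
To state our results, put
\[
\kappa=\sqrt{\alpha\beta C/2}.
\]

\begin{thm}\label{upper}
There is $K=K(C,\beta)$ such that for every potential satisfying \eqref{bound}, every $x\in\R^d$ and $T=t_2-t_1\ge3$,
\[
|\dot\gamma^x_{t_1,t_2}(t_2)|^{\beta/2}\le\kappa\log T+K\log\log T .
\]
\end{thm}

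\begin{thm}\label{lower}
For every $d\ge1$ there is a $C^\infty$ potential on $\R^d\times(-\infty,0]$, satisfying \eqref{bound} and $|\partial U/\partial t|\le C$, such that for all $x\in\R^d$ and $t\le0$
\[
|\dot\gamma^x_{t-T,t}(t)|^{\beta/2}=\kappa\log T+O(\log\log T)\qquad\text{as }T\to\infty .
\]
Its space-time derivatives of each order $k$ are $O((1+|t|)^{-k/2})$, uniformly in~$x$.
\end{thm}

Thus the constant $\kappa$ is optimal, and the first two problems have affirmative answers. For the Burgers equation the extremal velocity is asymptotic to $\sqrt{2C}\log T$.

Call a stationary process \emph{exponentially mixing} if, for some $K,c>0$,
\[
|\Prob(A\cap B)-\Prob(A)\Prob(B)|\le Ke^{-ct}\,\Prob(A)
\]
whenever $A$ is determined by the process before time $0$ and $B$ by the process after time $t>0$. This gives exponential decay of correlations for all bounded observables. The next theorem therefore disproves the conjecture.

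\begin{thm}\label{rand}
For every $d\ge2$ there are $C^1$ functions $U_1,\dots,U_4$ satisfying \eqref{bound} and a stationary, exponentially mixing process $(a_1,\dots,a_4)$ with continuous paths and $|a_j|\le1$ such that, for the potential \eqref{random}, almost surely
\[
\limsup_{T\to\infty}|\dot\gamma^x_{-T,0}(0)|=\infty\qquad\text{for all }x\in\R^d .
\]
\end{thm}

Section~\ref{s:upper} contains the proof of Theorem~\ref{upper}, and Section~\ref{s:constr} the two constructions. Section~\ref{s:concl} lists what remains open. Two technical lemmas are proved in the appendices.

In the proofs we reverse time, so that a minimizer starts at~$x$ and has a free right end. The reversed time is denoted by~$s$. Positive constants $K$ and $c$ may change from line to line. For a minimizer $\gamma$ on $[0,T]$ we write
\[
m(s)=\frac{\gamma(s)-\gamma(0)}s,\qquad m(0)=\dot\gamma(0),\qquad\rho(s)=|m(s)|^{\beta/2}.
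\]

\section{Proof of the sharp upper bound}\label{s:upper}

We use the same two comparison curves as \cite{KKS}. The constant curve gives $\rho(T)^2\le\beta C$. The chord over $[0,s]$, together with Jensen's inequality, gives
\[
0\le D(s)\le Cs,\qquad D(s):=\int_0^s\ell(\dot\gamma)\,du-s\,\ell(m(s)).
\]
Since $s\dot m=\dot\gamma-m$, the derivative of $D$ is
\[
B=\ell(\dot\gamma)-\ell(m)-\nabla\ell(m)\cdot(\dot\gamma-m)\ge0 .
\]
Integration by parts yields
\begin{equation}\label{Bint}
\int_a^bB\,\frac{ds}s\le C\Bigl(1+\log\frac ba\Bigr),\qquad0<a<b\le T.
\end{equation}

For $\beta=2$ this already proves the theorem. In that case $B=|s\dot m|^2/2$, so the Cauchy--Schwarz inequality gives $|m(1)-m(T)|\le\sqrt{2C}(\log T+\frac12)$. Hence $|\dot\gamma(0)|\le\sqrt{2C}\log T+K$. Comparison with all chords says here that $\dot\gamma$ has quadratic BMO norm at most $\sqrt{2C}$, and our constant agrees with the critical exponent in the sharp John--Nirenberg inequality of Slavin and Vasyunin~\cite{SV}.

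For general $\beta$ we prove a two-sided estimate. Its second half is needed in both constructions.

\begin{lm}\label{scales}
There is $K=K(C,\beta)$ such that for $1\le s\le T$:
\begin{enumerate}
\item[(a)] $\rho(0)\le\rho(s)+\kappa\log s+K\log(2+\rho(0))$;
\item[(b)] if $\rho(s)\ge X\ge0$, then $\rho(0)\ge X-\kappa\log s-K\log(2+X)$.
\end{enumerate}
\end{lm}

\begin{proof}
Where $\rho\ge1$, apply Young's inequality $\ell(\dot\gamma)\ge p\cdot\dot\gamma-H(p)$ with $p=(1+z/\rho)\nabla\ell(m)$. Since $\nabla\ell(m)\cdot(\dot\gamma-m)=2s\rho\dot\rho/\beta$, we obtain
\[
B\ge\frac{2z}\beta\,s\dot\rho-\rho^2\Bigl(\frac{|1+z/\rho|^\alpha-1}\alpha-\frac z\rho\Bigr).
\]
For $z=\pm\sqrt{2C/(\alpha-1)}$ the subtracted term is at most $C+K/\rho$, and $2|z|/\beta=2C/\kappa$. Therefore
\[
s|\dot\rho|\le\frac\kappa{2C}(B+C)\Bigl(1+\frac{K_0}\rho\Bigr)
\]
with a constant $K_0$. The function $\Phi(r)=\int_1^{\max(1,r)}(1+K_0/u)^{-1}du$ is nondecreasing and $1$-Lipschitz, and $r-K\log(2+r)\le\Phi(r)\le r$. By \eqref{Bint},
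\[
|\Phi(\rho(s))-\Phi(\rho(a))|\le\kappa\bigl(\log(s/a)+\tfrac12\bigr),\qquad0<a<s .
\]
Take $a=1/(2+\rho(0))$. On $[0,a]$ the momentum varies by at most $Ca$. So on this interval either $|\dot\gamma|\le K$ or $\dot\gamma=\dot\gamma(0)+O(a|\dot\gamma(0)|)$. In both cases $|\rho(a)-\rho(0)|\le K$, whence
\[
|\Phi(\rho(s))-\Phi(\rho(0))|\le\kappa\log s+K\log(2+\rho(0)).
\]
This gives (a). It also gives (b), where we may assume $\rho(0)\le X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Part (a) with $s=T$ first gives $\rho(0)\le K\log T$. Substituting this into the right-hand side of (a) proves the theorem.
\end{proof}

The restriction of $\gamma$ to $[s,T]$ is again a minimizer, and its momentum is at most $3C$ if $T-s\le3$. Thus for large $T$
\begin{equation}\label{speed}
\max_{[0,T]}|\dot\gamma|\le K(\log T)^{2/\beta}\le\Lambda:=(\log T)^2 .
\end{equation}

\section{Construction of the potentials}\label{s:constr}

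A minimizer is constant in every coordinate on which the potential does not depend. It therefore suffices to prove Theorem~\ref{lower} for $d=1$ and Theorem~\ref{rand} for $d=2$. Put $q=\max(2,\beta)$, and fix a smooth nondecreasing function $\chi_0$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Other new notation is local to each subsection.

\subsection{Proof of Theorem~\ref{lower}}
We choose a function $\Psi(x,s)$ first and then define the potential so that $\Psi$ solves the Hamilton--Jacobi equation. Let $s=s_0-t\ge s_0$, and use the variables
\[
\mu=x/s,\qquad\tau=\log s,\qquad r=\mu^{\beta/2}\quad(\mu>0).
\]
Write $\G(v,p)=\ell(v)+H(p)-pv\ge0$. For $\Psi=s\,\Xi(\mu,\tau)$ we set
\begin{equation}\label{defU}
U=-\Psi_s-H(\Psi_x)=\ell(\mu)-\Xi-\Xi_\tau-\G(\mu,\Xi_\mu).
\end{equation}
The characteristics $\dot x=H'(\Psi_x)$ satisfy $d\mu/d\tau=Y$, where $Y:=H'(\Xi_\mu)-\mu$.

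The function $\Xi$ depends on parameters chosen in this order: $L$ large, $\mu_2$ large, $\eta$ small, $s_0$ large. Let
\[
\epsilon(\mu)=\eta(1+\mu)(\mu_3+\mu)^{-1-\beta/2},
\]
where $\mu_3=\mu_3(\mu_2)\ge1$ is such that $\epsilon'>0$ on $[0,3\mu_2]$. Put $\Theta=\ell-\epsilon$ on $[1,\infty)$, and extend $\Theta$ smoothly to $\R$ so that:
\begin{itemize}
\item $\Theta'=0$ on $(-\infty,0]$, $\Theta'<0$ on $(0,\mu_1)$ and $\Theta'>0$ on $(\mu_1,\infty)$, for some $\mu_1\in(0,1)$;
\item $0<\ell'-\Theta'\le K\eta$ on $(0,1]$, and $\int_0^1(\ell'-\Theta')\le\epsilon(1)/2$;
\item $|\Theta'|^\alpha$ is smooth.
\end{itemize}
To do so, take $\mu_1$ very small, keep $\Theta'$ just below $\ell'$ on most of $(0,1)$, and let it vanish at $0$ and at $\mu_1$ like $\exp(-1/\text{distance})$.

For $\mu\ge\mu_2$ put
\[
F(\mu)=r/\kappa+L\log r,\qquad\lambda=\tau+F(\mu).
\]
Take a smooth $\psi\colon\R\to[0,1]$ supported in $[0,1]$ and equal to $1$ on $[\frac14,\frac34]$, and set
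\[
u(\lambda)=3C\sum_{n\ge1}\psi\bigl(n^3(\lambda-n)\bigr),\qquad f(\lambda)=\int_\lambda^\infty u=O(\lambda^{-2}).
\]
Finally, define
\[
\Xi=\Theta(\mu)+\chi f(\lambda),\qquad\chi=\chi_0(\mu/\mu_2)\,\chi_0(\tau-8\log\lambda),
\]
with $\chi f=0$ for $\mu\le\mu_2$. The thin bands on which $\chi u=3C$ will act as barriers for minimizers.

\begin{lm}\label{profile}
The parameters can be chosen so that:
\begin{enumerate}
\item[(a)] the potential \eqref{defU} is smooth and obeys the bounds on $U$ and its derivatives stated in Theorem~\ref{lower};
\item[(b)] $Y\le-c$ for $\mu_1/2\le\mu\le3\mu_2$;
\item[(c)] $|F'Y|\le K$ for $\mu\ge\mu_2$, and $1+F'Y\le0$ wherever $\chi u=3C$.
\end{enumerate}
\end{lm}

\begin{proof}
First let $\mu\ge\mu_2$. We may assume $\kappa L/r\le1$. We have $c\eta/r\le\epsilon\le\eta/r$ and $|\mu\epsilon'|\le K\epsilon$. Since $\lambda\ge r/\kappa+\log s_0$, the ratio $f/\epsilon$ tends to zero uniformly as $s_0\to\infty$. Differentiation gives $\Xi_\mu=\mu^{\beta-1}(1-z/r)$ with
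\[
z=\frac\beta{2\kappa}\Bigl(1+\frac{\kappa L}r\Bigr)\chi u+\frac\mu r(\epsilon'-\chi_\mu f),
\]
and the last term is $O(\epsilon)$. Consequently
\begin{gather*}
U=\epsilon-(\chi+\chi_\tau)f+\chi u-\G,\\
\G=\tfrac{\alpha-1}2z^2\bigl(1+O(1/r)\bigr),\qquad
Y=-(\alpha-1)\tfrac\mu r\,z\bigl(1+O(1/r)\bigr).
\end{gather*}
Here $\chi_\tau=O(1)$, and the implied constants do not depend on the parameters. The definition of $\kappa$ means that $\frac{\alpha-1}2(\frac\beta{2\kappa})^2=\frac1{4C}$. Hence
\[
U\le\chi u-\frac{(\chi u)^2}{4C}\Bigl(1+\frac{\kappa L}r\Bigr)^2+\frac Kr\le C\Bigl(1+\frac{\kappa L}r\Bigr)^{-2}+\frac Kr\le C
\]
if $L$ is large. For large $\mu_2$ we also have $\G\le(\chi u)^2/(3C)+K\epsilon^2\le\chi u+K\epsilon^2$, so $U\ge\epsilon-Kf-K\epsilon^2\ge0$. Moreover $F'Y=-\chi u/(2C)+O(L/r)$, which proves~(c).

For $0\le\mu\le\mu_2$ we have $U=\ell-\Theta-\G(\mu,\Theta')$. Here $\ell-\Theta$ lies between two positive multiples of $\eta$, while $\G=o(\eta)$ uniformly. So $0\le U\le C$ for small~$\eta$. For $\mu\le0$ the potential is constant.

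On $[\mu_1/2,3\mu_2]$ we have $\Theta'<\ell'$ and $\Xi_\mu\le\Theta'+\chi_\mu f$. This gives (b) for large~$s_0$.

Smoothness of $U$ follows from that of $|\Theta'|^\alpha$, because $\Xi_\mu>0$ for $\mu\ge\mu_2$. Off the support of $\chi$, the potential is a function of $\mu$ whose $k$th derivative is $O((1+|\mu|)^{-k})$. Its derivatives of order $k$ in $(x,s)$ are thus $O(s^{-k})$. On the support of $\chi$ we have $s\ge\lambda^8$, and $\G$ is $z^2$ times a smooth function of $z/r$. There the derivatives of $U$ of order $k$ in $(\log\mu,\tau)$ are $O(\lambda^{4k})$, so those in $(x,s)$ are $O(\lambda^{4k}s^{-k})=O(s^{-k/2})$. These constants do not depend on $s_0$. For large $s_0$ the first derivatives are therefore at most~$C$.
\end{proof}

Fix $x$ and $s_1\ge s_0$, and let $\gamma$ be a minimizer on $[s_1,T]$ with $\gamma(s_1)=x$. Constants may now depend on $x$ and $s_1$, and $T$ is large. In view of Theorem~\ref{upper}, only a lower bound for $|\dot\gamma(s_1)|$ is needed.

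By \eqref{defU}, the action of any curve on an interval equals the increment of $\Psi$ along it plus $\int\G(\dot\gamma,\Psi_x)\,ds$. Follow a characteristic backwards from the point $\mu=\mu_1$, $s=T$. By (b) and (c) it stays in the region $\mu\ge\mu_1$, $r\le K\log T$. Join its position at time $s_1+1$ to $(x,s_1)$ by a segment. Comparing $\gamma$ with the resulting curve and using $\Xi\ge\Theta\ge\Theta(\mu_1)$, we get
\begin{equation}\label{defect}
T\bigl(\Theta(\mu(T))-\Theta(\mu_1)\bigr)+\int_{s_1}^T\G(\dot\gamma,\Psi_x)\,ds\le K(\log T)^2,
\end{equation}
where now $\mu(s)=\gamma(s)/s$. In particular $\mu(T)\to\mu_1$ as $T\to\infty$.

Along $\gamma$ we have $d\mu/d\tau=Y+\zeta$ with $\zeta=\dot\gamma-H'(\Psi_x)$. By \eqref{speed} and (c), the quantities $|\mu|$, $|\dot\gamma|$ and $|H'(\Psi_x)|$ are at most $K(\log T)^{2/\beta}$. Hence $\G\ge c|\zeta|^q/\Lambda$. Put $s_2=(\log T)^{4+5q}$. From \eqref{defect} and H\"older's inequality,
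\begin{equation}\label{small}
\int_{s_2}^T|\zeta|\,\frac{ds}s\le K\Bigl(\frac{(\log T)^4}{s_2}\Bigr)^{1/q}=K(\log T)^{-5}.
\end{equation}

Trace $\gamma$ backwards from time $T$. By (b) and \eqref{small}, $\mu$ reaches $3\mu_2$ at a time $s_3\ge cT$. For the same reasons $\mu$ cannot increase from $2\mu_2$ to $3\mu_2$ after time $s_2$, so $\mu\ge2\mu_2$ on $[s_2,s_3]$. On this interval $\lambda$ and $F'$ are at most $K\log T$, and therefore $\chi=1$.

Let $n=\lfloor\lambda(s_3)\rfloor-1$. By (c), in the band $\frac14\le n^3(\lambda-n)\le\frac34$ we have $d\lambda/d\tau\le F'|\zeta|$. By \eqref{small}, the total increase of $\lambda$ within the band is at most $K(\log T)^{-4}$, which is less than its width. Hence $\lambda(s_2)\ge n\ge\log T-K$, and so
\[
\mu(s_2)^{\beta/2}\ge\kappa\log T-K\log\log T .
\]
The average velocity of $\gamma$ on $[s_1,s_2]$ is $\mu(s_2)(1+O(1/s_2))$. Since $\log s_2=O(\log\log T)$, Lemma~\ref{scales}(b) completes the proof.\qed

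\subsection{Proof of Theorem~\ref{rand}}
We construct $V(x,s)=-U(x,-s)$, so that the Lagrangian is $\ell(v)+V$. It is enough that the four spatial coefficients be bounded together with their gradients. Indeed, replacing $V$ by $b^\beta V(x/b,s)$ multiplies minimizers by $b$ and makes these bounds small for small~$b$. Adding constants to the coefficients does not change the minimizers.

The potential is a sum of \emph{devices} placed in disjoint annuli. Each device contains a radial travelling wave whose speed decreases with the radius. A minimizer would normally avoid the fast part of the wave by slipping behind it. We add a small random term, different in each of many sectors, and with high probability it cancels the advantage of slipping in at least one sector. A distant well then draws the minimizer into that sector when $T$ is suitably chosen.

\subsubsection*{The process}
Let $\psi_1,\psi_2,\dots$ be independent copies of the following process $\psi$ on $\R$. The derivative $\dot\psi=\pm1$ is stationary and changes sign at the points of a Poisson process of rate one. The value $\psi(0)$ is independent of $\dot\psi$ and uniform on $[0,2\pi)$. Let $\mathsf B$ be an independent two-sided Brownian motion, and put
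\[
a(s)=\sum_{k\ge1}2^{-k}e^{\ii(16^ks+\psi_k(ks))},\qquad\xi(s)=\sin\bigl(\mathsf B(s+1)-\mathsf B(s)\bigr).
\]
Our process is $(1,\re a,\im a,\xi)$, evaluated at $s=-t$. It is continuous, and it is stationary because the phases $\psi_k(0)$ are uniform.

The Markov process $(\psi\bmod2\pi,\dot\psi)$ satisfies Doeblin's condition, as one sees from paths with one or two sign changes in time~$10$. After acceleration by the factor $k$, its law at time $s$ is within $Ke^{-cks}$ of equilibrium in total variation, whatever the initial state. For $s\ge1$ the sum of these bounds over $k$ is at most $Ke^{-cs}$. The law of $\psi$ is invariant under time reversal, and $\xi$ has range of dependence~$1$. So the process is exponentially mixing.

\subsubsection*{Two lemmas}
A device is indexed by a large integer $l$. Put
\[
\eps=2^{-l},\quad\omega=\eps^{-4},\quad\lambda=\eps^5,\quad\delta=\eps^3,\quad\eta=\delta/l,\quad n=l^4/\delta .
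\]
From now on $K$ and $c$ depend only on $\beta$ and on fixed cutoff functions. Note that $n$ is an integer which, for large $l$, exceeds any fixed power of~$l$. Consider on the line the Lagrangian
\[
\LL(y,\dot y,s)=\ell(\dot y)-\dot y+1/\alpha-\lambda\re\bigl(e^{-\ii\omega y}a(s)\bigr).
\]
The $l$th term of $a$ produces a wave of speed close to $1$. The first lemma says that slipping relative to this wave has a definite cost, for every realization of~$a$.

\begin{lm}\label{pin}
For large $l$ there is a $C^1$ curve $y_*$ on $[0,\infty)$, depending measurably on $(\psi_k)$, such that $\LL_*(s):=\LL(y_*,\dot y_*,s)$ and $y_*$ satisfy
\begin{equation}\label{ystar}
|y_*(s)-s-\psi_l(ls)/\omega|\le1/\omega,\qquad|\dot y_*-1|\le Kl\eps^4,\qquad|\LL_*|\le2\lambda .
\end{equation}
Moreover, put $\phi=1-\cos\omega h$. There is a locally Lipschitz function $W(h,s)$ with $|W|\le\sqrt\phi$ such that, almost everywhere along any Lipschitz curve $y=y_*+h$,
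\begin{equation}\label{pinning}
\LL-\LL_*\ge\frac d{ds}W(h,s)+c\,\delta\,\phi\,(|\dot h|+\delta).
\end{equation}
\end{lm}

For integers $S\ge2$ and $J\ge4$ put $S_k=S^{4^k}$ and $\nu_{jk}=2\pi j/\sqrt{S_k}$. For $1\le k\le n$ define
\begin{align*}
w_{jk}(y)&=\frac{1-\cos\nu_{jk}y}{2\pi j}\,\mathbf 1_{[S_k,2S_k]}(y),&&1\le j\le J,\\
Z_{jk}(s)&=S_k^{-1/2}\int_0^se^{\ii\nu_{jk}y_*(u)}\xi(u)\,du,&&0\le j\le J .
\end{align*}
The function $w_{jk}$ is $C^1$, with derivative $S_k^{-1/2}\sin\nu_{jk}y$ on $[S_k,2S_k]$.

\begin{lm}\label{luck}
For each large $l$ there is $J$ such that, for all sufficiently large $S$, the following hold with probability at least $1-2^{-l}$.
\begin{enumerate}
\item[(i)] $|Z_{jk}(s')-Z_{jk}(s)|\le S_k^{-1/10}$ for all $j,k$ and all $s,s'\in[0,10S_k]$ with $|s'-s|\le S_k^{3/4}$.
\item[(ii)] There is $j\in\{1,\dots,J\}$ such that for all $k\le n$
\[
\sup_{[0,10S_k]}|Z_{jk}|\le2,\qquad\Bigl|1+\int_0^\infty w_{jk}'(y_*)\,\xi\,ds\Bigr|\le\frac1n .
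\]
\end{enumerate}
\end{lm}

These lemmas are proved in Appendices \ref{a:pin} and~\ref{a:luck}.

\subsubsection*{The potential}
Given $l$, fix $J$ as in Lemma~\ref{luck}. Then take $S$ so large, in terms of $l$ and $J$, that this lemma and all estimates below apply. Put $E_0=2-1/l$ and
\[
E(y)=E_0+\alpha\eta\sum_{k=1}^n\bigl(1-\chi_0(y/S_k)\bigr),\qquad g(y)=\int_0^yE^{1/\beta}.
\]
Thus $E$ decreases from $E(0)=E_0+\alpha l^3$ to $E_0$, losing $\alpha\eta$ on each interval $[S_k,2S_k]$. We use coordinates $(y,\vartheta)$ in the plane given by $x=g(y)e^{\ii\vartheta}$. Then $y\le|x|$, and $y$ is a $1$-Lipschitz function of~$x$. For $1\le j\le J$ set
\[
\vartheta_j=2\pi j/J,\quad R_j=S_{n+1+j},\quad x_j=R_je^{\ii\vartheta_j},\quad D_j=E_0/\alpha-R_j^{-1/2}.
\]
Choose smooth cutoffs with values in $[0,1]$ as follows:
\begin{itemize}
\item $\chi(y)$ equals $1$ on $[l+1,S_{n+1}]$ and $0$ outside $[l,S_{n+1}+1]$, and $|\chi'|\le K$;
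\item $\chi_j(\vartheta)$ equals $1$ for $|\vartheta-\vartheta_j|\le1/J$ and $0$ for $|\vartheta-\vartheta_j|\ge2/J$, and $|\chi_j'|\le KJ$;
\item $\chi_*(x)$ is a fixed function supported in the unit disc, with $\chi_*(0)=1$.
\end{itemize}
The device is
\[
V_l=-\lambda\chi(y)E(y)\re\bigl(e^{-\ii\omega y}a(s)\bigr)+\eta\,\xi(s)\sum_{j,k}\chi_j(\vartheta)w_{jk}(y)-\sum_jD_j\chi_*(x-x_j).
\]
We call the closed unit disc around $x_j$ the $j$th well.

Let $V=\sum V_l$, where $l$ runs through a sequence whose first member is large and whose next member after $l$ exceeds $R_J^4$. The supports of the devices are disjoint, and $\lambda\omega E\le Kl^3\eps$. So $V$ has the required form, with coefficients bounded by $K$ in~$C^1$. We shall use that
\begin{equation}\label{Vsize}
V\ge-\frac{E_0-1/l}\alpha\quad\text{if }y\le l,\qquad|V|\le\delta\quad\text{if }y>l\text{ and }|x|\le R_1-1 .
\end{equation}

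By the Borel--Cantelli lemma, almost surely (i) and (ii) hold for all but finitely many devices. Fix such a device with $l\ge|x|$, and let $j$ be given by (ii). Let $\gamma$ be a minimizer on $[0,T]$ with $\gamma(0)=x$ and $T=R_j^2$. The theorem follows once we prove
\begin{equation}\label{goal}
|\dot\gamma(0)|^{\beta/2}\ge l^{3/2}-Kl .
\end{equation}

By \eqref{speed}, $|\dot\gamma|\le\Lambda$, and $\Lambda=S^{o(1)}$ as $S\to\infty$. Hence $\gamma$ reaches neither the later devices nor the wells of index greater than~$j$. Let $(y(s),\vartheta(s))$ be its coordinates and put $h=y-y_*$. Write $w=\sum_kw_{jk}$ and
\begin{gather*}
Q(y,s)=(E(y)-E_0)(\LL_*(s)-1/\alpha)+\eta\,\xi(s)w(y),\\
I(s)=\int_0^s\bigl(\ell(\dot\gamma)+V+E_0/\alpha\bigr)\,du,\\
I_*(s)=\int_0^s\bigl(E(y_*)\dot y_*+E_0\LL_*+Q(y_*,u)\bigr)\,du,\\
\Delta(s)=I(s)-I_*(s)-E(y_*(s))\,h(s).
\end{gather*}
Wherever $\chi(y_*)=1$, the integrand of $I_*$ equals that of $I$ evaluated on the curve $\gamma_*=g(y_*)e^{\ii\vartheta_j}$. We bound $\Delta$ from above by minimality, and then from below by Lemmas \ref{pin} and~\ref{luck}.

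\begin{lm}\label{outer}
The minimizer reaches the circle of radius $R=g(S_{n+1})$. Let $T_1$ be the first time it does so, and let $\theta\in[0,\pi]$ be the angular distance from $\vartheta(T_1)$ to $\vartheta_j$. Then
\begin{equation}\label{above}
\Delta(T_1)+cR\theta^2\le K\lambda|h(T_1)|+Kn .
\end{equation}
\end{lm}

\begin{proof}
In this proof the \emph{cost} of a curve is the integral of $\ell+V+D_j$, which is nonnegative along $\gamma$. We have $\ell(v)+D_j\ge p|v|$ with $p=(\alpha D_j)^{1/\alpha}$, and equality holds at speed $(\alpha D_j)^{1/\beta}$.

Define $T_*$ by $y_*(T_*)=S_{n+1}$. Consider the curve that goes straight from $x$ to $\gamma_*(1)$ in unit time, follows $\gamma_*$ until $T_*$, moves to $x_j$ at the speed just named, and rests there. By comparison, the cost of $\gamma$ is at most
\begin{equation}\label{competitor}
I_*(T_*)+p(R_j-R)+Kn\le KR_j .
\end{equation}
Outside the $j$th well, $V+D_j\ge R_j^{-1/2}$ along $\gamma$. Since $T=R_j^2$, the minimizer must enter this well. Let $T_3$ be the first time it does so, and $T_2$ the last earlier time at which $|\gamma|=R+2$. Let $\theta_2$ be the angular distance from $\vartheta(T_2)$ to $\vartheta_j$.

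On $[T_2,T_3]$ the potential along $\gamma$ vanishes outside the wells. We claim that the length travelled outside them is at least $R_j-R\cos\theta_2-3$. This is clear if $\gamma$ meets no other well. If it meets the well $j'<j$, that length is at least
\[
R_{j'}-R+|x_j-x_{j'}|-KJ\ge R_j-R+R_{j'}\bigl(1-\cos\tfrac{2\pi}J\bigr)-KJ\ge R_j+R .
\]
During $[T_1,T_2]$ the curve travels at least $\min(R/2,|\gamma(T_2)-\gamma(T_1)|)\ge cR|\theta-\theta_2|$ within distance $R/2$ of $\gamma(T_1)$. By \eqref{Vsize} the cost per unit length there is at least~$c$. Altogether, the cost after time $T_1$ is at least $p(R_j-R)+cR\theta^2-K$.

Subtracting this from \eqref{competitor} gives
\[
I(T_1)-R_j^{-1/2}T_1+cR\theta^2\le I_*(T_*)+Kn\le KS_{n+1}.
\]
By \eqref{Vsize} the cost per unit time before $T_1$ is at least $c/l$. So $T_1\le KlS_{n+1}$ and $R_j^{-1/2}T_1\le1$. Finally, $T_1\ge(R-l)/\Lambda\ge3S_n$, and for $s\ge3S_n$ we have $\dot I_*=(E_0+O(\lambda))\dot y_*$. Since $y_*(T_*)=y(T_1)$, it follows that $I_*(T_*)=I_*(T_1)+(E_0+O(\lambda))h(T_1)$. This proves \eqref{above}.
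\end{proof}

Let $\sigma$ be the largest $s\in[2l+2,T_1]$ with $y(s)\le s/2$, and let $\sigma=2l+2$ if there is none.

\begin{lm}\label{initial}
$\Delta(\sigma)\ge\delta|h(\sigma)|-Kn$.
\end{lm}

\begin{proof}
If $\sigma=2l+2$, put $p=E(0)+1$. Young's inequality gives $I(\sigma)\ge p(y(\sigma)-l)-\sigma H(p)$. Hence $\Delta(\sigma)\ge|h(\sigma)|-Kn$.

Otherwise $y(\sigma)\le\sigma/2$, so $\sigma/3\le|h(\sigma)|\le2\sigma$. Put $\bar E=E(y_*(\sigma))$ and $E_-=\bar E-1/l$. By \eqref{Vsize} and Young's inequality,
\[
\ell(\dot\gamma)+V\ge E_-^{1/\alpha}|\dot\gamma|\,\mathbf 1_{\{y>l\}}-E_-/\alpha-\delta\qquad\text{on }[0,\sigma].
\]
The length travelled in $\{y>l\}$ is at least $\bar E^{1/\beta}(y(\sigma)-l)$. For large $l$ we have $\bar E\ge E_-^{1/\alpha}\bar E^{1/\beta}\ge\bar E-3/(2\alpha l)$. Therefore
\[
I(\sigma)\ge\bar Ey(\sigma)-\frac{\bar E-E_0}\alpha\,\sigma+\frac\sigma{4\alpha l}-\delta\sigma-Kn .
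\]
On the other hand, $\int_0^\sigma(E(y_*)-\bar E)\,ds\le K\eta\sum_{S_k<y_*(\sigma)}S_k\le K\eta\sigma$. With \eqref{ystar} this gives
\[
I_*(\sigma)\le\bar Ey_*(\sigma)-\frac{\bar E-E_0}\alpha\,\sigma+K\delta\sigma+Kn .
\]
Subtract, and note that $1/(4\alpha l)-K\delta\ge2\delta$ for large~$l$.
\end{proof}

The next lemma is the cancellation on which the construction rests. Define
\[
G(s,z)=\int_s^\infty Q(y_*(u)+z,u)\,du .
\]
Without the term containing $\xi$, the derivative $G_z$ would be as large as $n\eta=l^3$. With it, $G_z$ is small compared with the cost $c\delta$ of slipping.

\begin{lm}\label{cancel}
If $s\ge2l+2$ and $y_*(s)+z\ge s/3$, then $|G_z(s,z)|\le K\eta$.
\end{lm}

\begin{proof}
Put $\hat y=y_*(s)+z$. The hypotheses imply $|z|\le3\hat y$. We have $G_z=\sum_kG_k$, where
\[
G_k=\int_{u_1}^{u_2}E'(y_*+z)(\LL_*-1/\alpha)\,du+\eta\im\bigl(e^{\ii\nu_{jk}z}(Z_{jk}(u_2)-Z_{jk}(u_1))\bigr)
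\]
and $[u_1,u_2]$ is the set of $u\ge s$ with $y_*(u)+z\in[S_k,2S_k]$. If $\hat y\ge2S_k$, then $G_k=0$. Otherwise $u_2\le10S_k$, and $|G_k|\le K\eta$ by~(ii).

Suppose that $\hat y\le S_k^{1/3}$. Then the whole interval $[S_k,2S_k]$ is traversed, and by \eqref{ystar} the first term of $G_k$ is $\eta(1+O(l\eps^4))$. Also $|\nu_{jk}z|\le KJS_k^{-1/6}$, and $u_1,u_2$ are within $4S_k^{1/3}$ of the times at which $y_*$ equals $S_k$ and $2S_k$. By (i) and (ii), the second term is $\eta(-1+O(1/n))$ for large~$S$.

At most one $k$ satisfies $S_k^{1/3}<\hat y<2S_k$. Hence $|G_z|\le K\eta(1+nl\eps^4)=K\eta(1+l^5\eps)\le K\eta$.
\end{proof}

We measure the total slip by
\[
M=|h(\sigma)|+\int_\sigma^{T_1}\phi\,(|\dot h|+\delta)\,ds .
\]
Let $\bar h=h-\omega^{-1}\sin\omega h$ and $\bar y=y_*+\bar h$. Then $d\bar h/ds=\phi\dot h$ and $|h-\bar h|\le\min(\omega^{-1},\sqrt\phi)$. In particular $|h|\le M+1$ on $[\sigma,T_1]$.

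\begin{lm}\label{slip}
$M\le Kn/\delta$.
\end{lm}

\begin{proof}
If $\sigma=T_1$, this follows from Lemmas \ref{outer} and~\ref{initial}. Otherwise $l+1\le s/2\le y\le S_{n+1}$ on $[\sigma,T_1]$. Integrals without limits are taken over this interval. On it the integrand of $I$ equals
\begin{equation}\label{split}
E(y)(\LL-\LL_*)+E(y)\dot y+E_0\LL_*+Q(y,s)+\Omega+\sum_{k\le n}F_k,
\end{equation}
where
\[
\Omega=\ell(\dot\gamma)-\ell\Bigl(\frac{d|\gamma|}{ds}\Bigr)\ge0,\qquad F_k=\eta\,\xi\sum_{j'=1}^J\bigl(\chi_{j'}(\vartheta)-\mathbf 1_{\{j'=j\}}\bigr)w_{j'k}(y).
\]

\emph{The radial terms.} Since $E$ is nonincreasing,
\[
\int\bigl(E(y)\dot y-E(y_*)\dot y_*\bigr)\ge E_0h(T_1)-E(y_*(\sigma))h(\sigma).
\]
Next, $\frac d{ds}G(s,\bar h)=-Q(\bar y,s)+G_z\phi\dot h$, and $G(T_1,\bar h(T_1))=G(T_1,0)=0$. By Lemma~\ref{cancel},
\[
\int\bigl(Q(\bar y,s)-Q(y_*,s)\bigr)=G(\sigma,\bar h(\sigma))-G(\sigma,0)+\int G_z\phi\dot h\ge-K\eta(M+1).
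\]
Apply \eqref{pinning} to the first term of \eqref{split}, using $E\ge1$, and integrate $E\,dW/ds$ by parts. The boundary terms are $O(l^3)$. The remaining errors are $|E'(y)\dot yW|$ and $|Q(y,s)-Q(\bar y,s)|$. They vanish unless $y\in[S_k-1,2S_k+1]$ for some $k\le n$. In that case $s\le5S_k$, and they are at most
\[
K\eta S_k^{-1/2}\sqrt\phi\le K(\eta^2\phi+1/S_k).
\]
So their integral is at most $K\eta M+Kn$. Together with Lemma~\ref{initial}, these estimates give
\[
\Delta(T_1)\ge(c\delta-K\eta)M+\int\Omega+\sum_k\int F_k-Kn .
\]
Since $\eta/\delta$ and $\lambda/\delta$ are small, \eqref{above} now implies
\begin{equation}\label{main}
c\delta M+\int\Omega+cR\theta^2\le Kn+\sum_k\Bigl|\int F_k\Bigr| .
\end{equation}

\emph{The other sectors.} The function $F_k$ vanishes for $s>4S_k$. Divide $[\sigma,T_1]\cap[0,4S_k]$ into at most $5S_k^{1/4}$ intervals of length at most $S_k^{3/4}$, and discard those on which $F_k\equiv0$. On each remaining interval $|\gamma|\ge S_k/2$, so $\vartheta$ varies by at most $2\Lambda S_k^{-1/4}$. Freeze $\vartheta$ on each interval and replace $y$ by $\bar y$. This changes $\int F_k$ by at most $KJ^2\Lambda S_k^{3/4}$.

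On one such interval $[s',s'']$ put
\[
\Gamma(s,z)=\int_s^{s''}w_{j'k}(y_*(u)+z)\,\xi(u)\,du .
\]
By (i), $|\Gamma|\le S_k^{2/5}$ and $|\Gamma_z|\le S_k^{-1/10}$ for all~$z$. Differentiating $\Gamma(s,\bar h(s))$, we get
\[
\Bigl|\int_{s'}^{s''}w_{j'k}(\bar y)\,\xi\,ds\Bigr|\le S_k^{2/5}+S_k^{-1/10}\int_{s'}^{s''}\phi|\dot h|\,ds .
\]
Summing over the intervals and over $j'$ gives, for large $S$,
\begin{equation}\label{foreign}
\Bigl|\int F_k\Bigr|\le S_k^{4/5}+JS_k^{-1/10}M .
\end{equation}

\emph{The angular term.} Suppose that some $F_k$ is not identically zero on $[\sigma,T_1]$, and take the largest such~$k$. For large $S$ the terms with $M$ in \eqref{foreign} are absorbed by the left-hand side of \eqref{main}, and so
\[
\int\Omega+cR\theta^2\le3S_k^{4/5}.
\]
Since $R\ge S_n^4$, we get $\theta<1/(2J)$.

At a time $s'$ with $F_k(s')\ne0$, the angular distance from $\vartheta(s')$ to $\vartheta_j$ exceeds $1/J$, and $s'\ge S_k/(2\Lambda)$. The bound $|\dot\gamma|\le\Lambda$ implies $(|\gamma||\dot\vartheta|)^q\le K\Lambda\Omega$. Using $|\gamma(s)|\ge s/2$ and H\"older's inequality, we find
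\[
\int_{s'}^{T_1}|\dot\vartheta|\,ds\le K\Bigl(\frac\Lambda{s'}\int\Omega\Bigr)^{1/q}\le K\bigl(\Lambda^2S_k^{-1/5}\bigr)^{1/q}<\frac1{2J}.
\]
This contradicts $\theta<1/(2J)$. So all $F_k$ vanish, and \eqref{main} proves the lemma.
\end{proof}

For large $l$ we now have $M\le n^2$, and hence $\sigma\le\max(2l+2,3M)\le3n^2$. The time $s=n^3$ thus lies in $[\sigma,T_1]$. At this time $y=n^3(1+o(1))$ as $l\to\infty$. In particular $y<S_1$, so $|\gamma|=E(0)^{1/\beta}y$. Since $E(0)>\alpha l^3$ and $|x|\le l$, it follows that $\rho(n^3)\ge l^{3/2}$. As $\log n=O(l)$, Lemma~\ref{scales}(b) gives \eqref{goal}. This proves Theorem~\ref{rand}.\qed

\section{Conclusion}\label{s:concl}

Theorems \ref{upper} and~\ref{lower} determine the extremal value of $|\dot\gamma|^{\beta/2}$ up to $O(\log\log T)$. For $\beta=2$ the upper bound holds with a bounded remainder. We do not know the true size of the second term.

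The proof of Theorem~\ref{rand} uses the angular variable to make many asymptotically independent attempts at acceleration. It leaves the conjecture of \cite{KKS} open for $d=1$. It also relies on two freedoms that the conjecture allows: the functions $U_j$ are far from homogeneous in space, and the process contains arbitrarily high frequencies. It would be interesting to know whether either spatial homogeneity or more regularity of the noise restores the bound on velocities. Finally, the theorem concerns minimizers with a free end, and we make no claim about global solutions obtained by other limiting procedures.

\appendix

\section{Proof of Lemma~\ref{pin}}\label{a:pin}

Put $y_0(s)=s+\psi_l(ls)/\omega$ and
\[
\mu(s)=\sum_{k\ne l}\frac{2^{-k}}{\ii(16^k-\omega)}\,e^{\ii((16^k-\omega)s+\psi_k(ks)-\psi_l(ls))}.
\]
Since $|16^k-\omega|\ge\omega/2$ for $k\ne l$ and $|\dot\psi_k|=1$, we have
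\begin{equation}\label{average}
|\mu|\le2/\omega,\qquad e^{-\ii\omega y_0}a=\eps+\dot\mu+O(l\eps^4).
\end{equation}
With $p=\ell'(\dot y)-1$, the Euler--Lagrange equation of $\LL$ reads
\[
\dot y=H'(1+p),\qquad\dot p=-\lambda\omega\im(e^{-\ii\omega y}a).
\]
Introduce $X=\omega(y-y_0)$ and $P=\delta^{-1}\bigl(p+\lambda\omega\im(e^{-\ii X}\mu)\bigr)$, so that $p=\delta P+O(\lambda)$. Using \eqref{average} and $\lambda\eps=\delta^2$, we obtain for $|P|\le1$
\[
\dot X=\omega\delta\bigl((\alpha-1)P+O(l\eps)\bigr),\qquad\dot P=\omega\delta\bigl(\sin X+O(l\eps)\bigr).
\]
In the coordinates $X_\pm=X\pm\sqrt{\alpha-1}\,P$ this becomes
\[
\dot X_\pm=\omega\delta\bigl(\pm\sqrt{\alpha-1}\,X_\pm+O(l\eps+|X|^3)\bigr).
\]

We apply Wa\.zewski's classical argument in the square $|X_\pm|\le K_1l\eps$, where $K_1$ is a large constant. For large $l$ the field points strictly inwards on the sides $|X_-|=K_1l\eps$ and strictly outwards on the other two. Consider solutions that start at $s=0$ on the segment $X_-=0$. The initial points of those that leave through either exit side form two disjoint, nonempty, relatively open subsets of the segment. The remaining initial points therefore form a nonempty compact set. Let $y_*$ be the solution that starts at its point with least $X_+$, which is a measurable choice. It stays in the square for all $s\ge0$. This gives \eqref{ystar}, as well as $|p_*|\le Kl\eps\delta$ and $|\dot X|\le Kl$.

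Put $\mu_*=\re(e^{-\ii X}\mu)$ along this solution. By \eqref{average},
\[
A:=\re(e^{-\ii\omega y_*}a)=\dot\mu_*+\eps(1+o(1)),
\]
where $o(1)$ is uniform as $l\to\infty$. For $y=y_*+h$, the equation for $p_*$ gives
\[
\LL-\LL_*=b+p_*\dot h+\omega^{-1}\dot p_*\sin\omega h+\lambda A\phi,
\]
where $b=\ell(\dot y_*+\dot h)-\ell(\dot y_*)-\ell'(\dot y_*)\dot h\ge c\min(\dot h^2,|\dot h|)$. Set
\[
W=\omega^{-1}p_*\sin\omega h+\lambda\mu_*\phi .
\]
Then $|W|\le\sqrt\phi$, and
\[
\LL-\LL_*-\frac{dW}{ds}=b+\delta^2(1+o(1))\phi+(p_*\phi-\lambda\omega\mu_*\sin\omega h)\dot h .
\]
The last term is $o(\delta)\sqrt\phi\,|\dot h|$. Treating $|\dot h|\le1$ and $|\dot h|>1$ separately, we see that $b+\delta^2\phi/2\ge c\delta\sqrt\phi\,|\dot h|$. Since $\sqrt\phi\ge\phi/\sqrt2$, this proves \eqref{pinning}.\qed

\section{Proof of Lemma~\ref{luck}}\label{a:luck}

Fix $l$ and $J$, and let $S\to\infty$. The process $\psi+\dot\psi/2$ is a martingale with jumps of size one at Poisson times. The Burkholder--Davis--Gundy inequality gives
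\[
\mathbf E\sup_{0\le v\le t}|\psi(s+v)-\psi(s)|^{2m}\le K_mt^m\qquad(t\ge1,\ m\ge1).
\]
By \eqref{ystar} and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{regular}
y_*(s+v)-y_*(s)-v=o(\sqrt{S_k})
\end{equation}
uniformly in $0\le s\le10S_k$, $0\le v\le\sqrt{S_k}$ and $k\le n$. Condition on $(\psi_k)$ with this property. Then $y_*$ is non-random and the law of $\xi$ is unchanged. The process $\xi$ is centred and bounded, and has range of dependence~$1$. Its covariance is $e^{-1}\sinh((1-|s|)_+)$, whose integral $v_0$ is positive.

An increment of $\sqrt{S_k}Z_{jk}$ between integer times is a sum of integrals over unit intervals. The even terms are independent, and so are the odd terms. If the sum has at most $S_k^{3/4}$ terms, then by Hoeffding's inequality its modulus exceeds $\frac12S_k^{2/5}$ with probability at most $K\exp(-cS_k^{1/20})$. A union bound shows that the probability of (i) tends to one.

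For (ii), split $[0,tS_k]$ into intervals of length $\sqrt{S_k}$. By \eqref{regular}, for every nonzero integer $m$ and $0\le t\le10$,
\[
\frac1{S_k}\int_0^{tS_k}e^{2\pi\ii my_*(u)/\sqrt{S_k}}\,du\to0 .
\]
Put $\hat Z_{jk}(t)=Z_{jk}(tS_k)$. It follows that for $j,j'\ge1$
\[
\mathbf E\,\hat Z_{jk}(t)\overline{\hat Z_{j'k}(t')}\to v_0\min(t,t')\,\mathbf 1_{\{j=j'\}},\qquad\mathbf E\,\hat Z_{jk}(t)\hat Z_{j'k}(t')\to0 .
\]
For $k<k'$ the covariances are $O(\sqrt{S_k/S_{k'}})$, which also tends to zero. The central limit theorem for bounded finitely dependent arrays gives convergence of the finite-dimensional distributions. The bound $\mathbf E|\hat Z_{jk}(t)-\hat Z_{jk}(t')|^4\le K|t-t'|^2$ gives tightness. Thus the $nJ$ processes $\hat Z_{jk}$ with $j\ge1$ converge jointly in $C[0,10]$ to independent copies of a planar Brownian motion~$Z$.

The event
\[
\sup_{[0,10]}|Z|<2,\qquad\bigl|1+\im(Z(2)-Z(1))\bigr|<1/n
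\]
is open and has probability $p_n>0$, independent of~$J$. The integral in (ii) equals $\im(\hat Z_{jk}(t_2)-\hat Z_{jk}(t_1))$, where $y_*(t_iS_k)=iS_k$ for $i=1,2$. By \eqref{regular}, $t_i\to i$. Hence the lower limit of the conditional probability of (ii) is at least $1-(1-p_n^n)^J$. Choose $J$ so that this exceeds $1-2^{-l}$, and remove the conditioning by Fatou's lemma.\qed

\end{document}
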